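# First Hit Meets Last Hit: A Simpler Proof that Sampling Beats Linear Sketching for Inner Product Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bessa et al. (PODS 2023) showed that sketches of size $O(\log(1/\delta)/\epsilon^2)$ can estimate an inner product with an error that shrinks with the overlap of the two vectors. We give a simpler proof of their theorem. Weighted MinHash compares the first samples that two vectors accept from a shared random sequence. We compare the *first* sample accepted by one vector with the *last* sample accepted by the other. The collision probability is then a known constant times the smaller of two weights, so four stored numbers give an unbiased estimate of small variance. The median of means finishes the proof. It needs no rounding and no union size estimate. Unlike the later proofs by threshold and priority sampling, it has no random sketch size or random threshold to control.

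## 1 Introduction

Join sizes, correlations and document similarities can all be expressed through inner products $\langle \mathbf a,\mathbf b\rangle=\sum_{j=1}^n \mathbf a[j]\mathbf b[j]$. When $n$ is large, it pays to replace each vector by a short *sketch*. The sketches $\mathcal S(\mathbf a)$ and $\mathcal S(\mathbf b)$ are built separately and share only a random seed. A procedure $\mathcal F$ then estimates $\langle \mathbf a,\mathbf b\rangle$ from them.

**What Is Already Known?** The classical solution multiplies both vectors by one random matrix. We recall its guarantee for comparison only.

**Fact 1 (Linear Sketching [Arriaga and Vempala, 2006]).** *Let $\mathbf\Pi$ have $m=O(\log(1/\delta)/\epsilon^2)$ rows of independent, uniformly random $\pm1/\sqrt m$ entries. For fixed $\mathbf a,\mathbf b$, the bound $|\langle\mathbf{\Pi a},\mathbf{\Pi b}\rangle-\langle \mathbf a,\mathbf b\rangle|\le\epsilon\|\mathbf a\|\|\mathbf b\|$ fails with probability at most $\delta$.*

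Bessa et al. [2023] used Weighted MinHash to improve on this bound for vectors with little overlap. The simplest proofs of their result that we know of are due to Daliri et al. [2024a], who replace Weighted MinHash by threshold sampling or priority sampling. Each of these proofs has some additional quantity to control, as Table 1 shows.

| Method | Size bound | Work beyond the mean, the variance and amplification |
|---|---|---|
| Weighted MinHash [Bessa et al., 2023] | Worst case | Estimate a union size; bound the rounding error |
| Threshold sampling [Daliri et al., 2024a] | In expectation | Treat probabilities clipped at 1 separately; control the random size |
| Priority sampling [Daliri et al., 2024a] | Worst case | Handle dependent terms and random thresholds in denominators |
| **First hit against last hit** | **Worst case** | **None** |

*Table 1: Proofs of the error bound in Theorem 2.*

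### 1.1 Our Contributions

We give a new proof of the main theorem of Bessa et al. Let $\mathcal I=\{j:\mathbf a[j]\ne0\text{ and }\mathbf b[j]\neq0\}$, and write $\mathbf x_{\mathcal I}$ for the vector $\mathbf x$ with its entries outside $\mathcal I$ set to zero.

**Theorem 2 (Main Result).** *For all $\epsilon,\delta\in(0,1)$, there are a sketching algorithm $\mathcal S$, which always stores $O(\log(1/\delta)/\epsilon^2)$ numbers, and an estimator $\mathcal F$ with the following property. For every $\mathbf a,\mathbf b\in\mathbb R^n$, with probability at least $1-\delta$,*
$$
|\mathcal F(\mathcal S(\mathbf a),\mathcal S(\mathbf b))-\langle \mathbf a,\mathbf b\rangle|\le\epsilon B,
\qquad\text{where } B=\max\big(\|\mathbf a_{\mathcal I}\|\|\mathbf b\|,\ \|\mathbf a\|\|\mathbf b_{\mathcal I}\|\big).
$$

The proof multiplies three probabilities, computes two moments of one discrete random variable, and takes a median of means. The first step is the new one. It gives a sample of *fixed constant size* whose collision probabilities are *known exactly* to the estimator.

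Earlier proofs must work to get both properties. Weighted MinHash has fixed size, but its probabilities involve an unknown union size. Threshold sampling has known probabilities and a short variance calculation, but its size is random. Deducing Theorem 2 from it also takes a rule for oversized sketches and a bound on how often they occur, and discarding those sketches biases the estimate. Priority sampling is unbiased and has fixed size, but its samples are dependent.

Bessa et al. state their theorem with a pointer to their own algorithms. To cover that reading too, we give a separate short proof for exactly those algorithms. It lowers their discretization parameter from $O(n^6/\epsilon^2)$ to $O(n^2+n/\epsilon^2)$.

### 1.2 Paper Roadmap

Section 2 credits the ideas we use. Section 3 sets up notation and shows where the union size comes from. Section 4 contains the whole proof of Theorem 2. Appendix A, which that proof does not use, treats the original algorithms.

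## 2 Related Work

**Sampling for Inner Products.** We take three things from Bessa et al. [2023]: sampling by squared normalized entries, weighting a collision inversely to its probability in the manner of Horvitz and Thompson [1952], and bounding the variance through $x^2y^2/\min(x^2,y^2)=\max(x^2,y^2)$. Daliri et al. [2024a] use the same ingredients, and their analysis of priority sampling builds on [Daliri et al., 2024b]. Their sketches are faster to compute than ours and have better constants. Our aim is only a simpler proof. The median of means is standard [Alon et al., 1999].

**Weighted MinHash.** Keeping the first accepted point of a shared random sequence is a well-known weighted form of MinHash [Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2009; Shrivastava, 2016]. Christiani [2020] calls these points darts, and generates them by a Poisson process to handle sparse inputs.

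**Two-Sided and Asymmetric Hashing.** Min-max hashing [Ji et al., 2013] stores both extremes of a permutation, but it compares minima with minima and maxima with maxima. Asymmetric minwise hashing [Shrivastava and Li, 2015] pads sets so that the collision probability is an increasing, nonlinear function of the intersection size. We are not aware of earlier work that removes the union size by matching a first hit with a last hit.

## 3 Warmup: First Hit Against First Hit

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. As in Bessa et al., the seed supplies independent uniform real numbers, and the size of a sketch is the count of numbers it stores. Inside $O(\cdot)$, logarithms are taken to be at least 1. We assume $n\ge2$, padding with a zero if needed. We also assume $\mathbf a,\mathbf b\neq\mathbf 0$, since a sketch can record that its vector is zero, and the answer is then 0.

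**Darts.** A *dart* is a uniformly random pair $(j,u)\in\{1,\dots,n\}\times[0,1]$, and $j$ is its *column*. It *hits* a unit vector $\mathbf a$ if $u<\mathbf a[j]^2$. For unit vectors $\mathbf a,\mathbf b$, it follows that
$$
\Pr[\text{hits }\mathbf a]=\frac1n,
\qquad
\Pr[\text{lies in column } j\text{ and hits both}]=\frac{\min(\mathbf a[j]^2,\mathbf b[j]^2)}{n}. \tag{1}
$$

**Where the union size comes from.** Weighted MinHash throws an infinite sequence of darts and keeps each vector's first hit. For these to be the same dart, all earlier darts must miss *both* vectors. A collision in column $j$ therefore has probability
$$
\sum_{t\ge1}\Big(1-\frac Mn\Big)^{t-1}\frac{\min(\mathbf a[j]^2,\mathbf b[j]^2)}{n}=\frac{\min(\mathbf a[j]^2,\mathbf b[j]^2)}{M},
$$
where $M=\sum_i\max(\mathbf a[i]^2,\mathbf b[i]^2)$ is the weighted union size. It depends on both vectors, so neither sketch can store it.

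In contrast, the chance of missing *one* unit vector is always $1-1/n$. This suggests defining collisions so that each of the other darts has to miss only one vector.

## 4 Main Result: First Hit Against Last Hit

Set $k=\lceil96/\epsilon^2\rceil$, $r=\lceil\log_2(1/\delta)\rceil$ and $c=(1-1/n)^{n-1}$. Note that $1/c=(1+\frac1{n-1})^{n-1}\le e<3$.

> **Algorithm 1: First–Last Sketch $\mathcal S$**
>
> 1. Store $\|\mathbf a\|$ and rescale $\mathbf a$ to a unit vector.
> 2. In each of $kr$ independent rounds, use the seed to throw $n$ independent darts $(j_1,u_1),\dots,(j_n,u_n)$. Store the pair $(t,\mathbf a[j_t])$ for the first dart $t$ that hits $\mathbf a$, and also for the last. If no dart hits, store a blank.

> **Algorithm 2: First–Last Estimate $\mathcal F$**
>
> 1. In each round, check whether the first hit of $\mathbf a$ and the last hit of $\mathbf b$ exist and have the same position $t$. If so, let $x,y$ be their stored values and set $Z=\dfrac{xy}{c\min(x^2,y^2)}$. Otherwise set $Z=0$.
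> 2. Split the rounds into $r$ groups of $k$, and average $Z$ within each group.
> 3. Return $\|\mathbf a\|\|\mathbf b\|$ times the median of the $r$ averages.

A sketch holds at most $4kr+1=O(\log(1/\delta)/\epsilon^2)$ numbers. Normalizing the vectors divides the output, the inner product and $B$ by the same factor $\|\mathbf a\|\|\mathbf b\|$. So we may assume that $\mathbf a$ and $\mathbf b$ are unit vectors.

**Lemma 1 (Collision Probability).** *In one round, the probability that the first hit of $\mathbf a$ is also the last hit of $\mathbf b$ and lies in column $j$ is*
$$p_j=c\min(\mathbf a[j]^2,\mathbf b[j]^2).$$

*Proof.* This happens at position $t$ exactly when the darts before $t$ miss $\mathbf a$, dart $t$ lies in column $j$ and hits both vectors, and the darts after $t$ miss $\mathbf b$. By (1) and independence, the probability of that is
$$
\Big(1-\frac1n\Big)^{t-1}\cdot\frac{\min(\mathbf a[j]^2,\mathbf b[j]^2)}{n}\cdot\Big(1-\frac1n\Big)^{n-t}=\frac{p_j}{n}.
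$$
Sum over the $n$ mutually exclusive choices of $t$. ∎

*Proof of Theorem 2.* By Lemma 1, $Z$ equals $\mathbf a[j]\mathbf b[j]/p_j$ with probability $p_j$ for each $j\in\mathcal I$, and is otherwise 0. Hence
$$
\mathbb E[Z]=\langle \mathbf a,\mathbf b\rangle,
\qquad
\mathbb E[Z^2]=\sum_{j\in\mathcal I}\frac{\mathbf a[j]^2\mathbf b[j]^2}{p_j}
=\frac1c\sum_{j\in\mathcal I}\max(\mathbf a[j]^2,\mathbf b[j]^2)\le\frac{2B^2}{c}. \tag{2}
$$
Each group average thus has variance at most $6B^2/k\le\epsilon^2B^2/16$. By Chebyshev's inequality, it errs by more than $\epsilon B$ with probability at most $1/16$. The median errs by more than $\epsilon B$ only if at least $r/2$ of the independent averages do. By a union bound over subsets of the groups, this has probability at most
$$
2^r\cdot16^{-r/2}=2^{-r}\le\delta. \tag{3}
$$
∎

**Sparse Inputs.** Theorem 2 makes no claim about running time, and Algorithm 1 spends $O(n)$ time per round. For sparse inputs, one can instead give each column its own unit-rate Poisson process of darts $(t,u)\in[0,1]^2$, ordered by the time $t$. The hits of a unit vector then arrive at rate 1. Lemma 1 becomes
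$$
p_j=\int_0^1e^{-t}\min(\mathbf a[j]^2,\mathbf b[j]^2)\,e^{-(1-t)}\,dt,
$$
which is the same formula with $c=1/e$. A round now takes expected time linear in the number of non-zero entries.

## A Additional Proofs

Here we prove Theorem 2 again, this time for Algorithms 3–5 of Bessa et al. [2023]. We keep their outline but assume none of their lemmas. The main saving is Lemma 3, where one Euclidean estimate replaces their entrywise case analysis.

### A.1 The Original Algorithms

These algorithms also normalize their inputs and multiply by the norms at the end, so we take $\mathbf a,\mathbf b$ to be unit vectors. Fix positive integers $L$ and $k$.

1. **Round.** Let $j^*$ index an entry of $\mathbf a$ of largest magnitude. Round every other $\mathbf a[j]^2$ down to a multiple of $1/L$, add the removed mass to $\mathbf a[j^*]^2$, and keep the signs. This gives a unit vector $\tilde{\mathbf a}$ whose squared entries are multiples of $1/L$ and whose support lies in that of $\mathbf a$.
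2. **Sketch.** Let $\bar{\mathcal A}=\{(j,\ell):1\le\ell\le L\tilde{\mathbf a}[j]^2\}$, a set of $L$ integer pairs. In each of $k$ rounds, hash all pairs independently and uniformly to $[0,1]$. Store the least hash on $\bar{\mathcal A}$, and the value $\tilde{\mathbf a}[j]$ of the pair attaining it. Do the same for $\tilde{\mathbf b}$ and its set $\bar{\mathcal B}$, with the same hashes.
3. **Estimate.** In each round, let $T$ be the smaller of the two stored hashes. If the hashes agree, set $Y=xy/\min(x^2,y^2)$, where $x,y$ are the stored values. Otherwise set $Y=0$. With $\bar T,\bar Y$ denoting averages over the rounds, return $\tilde M\bar Y$, where $\tilde M=(1/\bar T-1)/L$.

As in their proof, the final answer is the median of independent runs.

### A.2 Weighted MinHash Analysis

Write $\mu=\langle\tilde{\mathbf a},\tilde{\mathbf b}\rangle$ and $\tilde B=\max(\|\tilde{\mathbf a}_{\mathcal I}\|,\|\tilde{\mathbf b}_{\mathcal I}\|)$, where $\mathcal I$ is still the common support of $\mathbf a$ and $\mathbf b$. This set contains the common support of $\tilde{\mathbf a}$ and $\tilde{\mathbf b}$, so $|\mu|\le\tilde B$ by Cauchy–Schwarz.

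**Lemma 2 (Discrete Vectors).** *If $0<\eta\le1/2$ and $k\ge32/\eta^2$, then $|\tilde M\bar Y-\mu|\le10\eta\tilde B$ with probability at least $15/16$.*

*Proof.* Let $U=|\bar{\mathcal A}\cup\bar{\mathcal B}|$ and $M=U/L\le2$. The pair of least hash in the union is uniformly distributed. Almost surely, the stored hashes agree exactly when this pair lies in $\bar{\mathcal A}\cap\bar{\mathcal B}$. So they agree at index $j$ with probability $\min(\tilde{\mathbf a}[j]^2,\tilde{\mathbf b}[j]^2)/M$. Calculation (2), with $1/M$ in place of $c$, shows that $MY$ has mean $\mu$ and variance at most $4\tilde B^2$.

Next, $T$ is the minimum of $U$ independent uniform variables. So $(U+1)T$ has mean 1 and variance $U/(U+2)\le1$. By Chebyshev's inequality, each of the bounds
$$
|M\bar Y-\mu|\le2\eta\tilde B,\qquad |(U+1)\bar T-1|\le\eta
$$
fails with probability at most $1/32$.

Suppose both hold. The second gives $|1/\bar T-(U+1)|\le2\eta(U+1)\le4\eta U$. Thus $\rho=\tilde M/M=(1/\bar T-1)/U$ satisfies $|\rho-1|\le4\eta$ and $|\rho|\le3$. Therefore
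$$
|\tilde M\bar Y-\mu|\le|\rho|\,|M\bar Y-\mu|+|\rho-1|\,|\mu|\le6\eta\tilde B+4\eta\tilde B. \qquad ∎
$$

**Lemma 3 (Rounding).** *If $L\ge n^2$, then $\tilde B\le\sqrt2B$ and $|\langle \mathbf a,\mathbf b\rangle-\mu|\le4B\sqrt{n/L}$.*

*Proof.* The mass moved to $j^*$ is at most $n/L\le1/n\le \mathbf a[j^*]^2$. So $\tilde{\mathbf a}[j]^2\le2\mathbf a[j]^2$ for every $j$, and likewise for $\mathbf b$. This proves the first claim.

Whenever $xy\ge0$, we have $(x-y)^2\le|x^2-y^2|$. Hence
$$
\|\mathbf a-\tilde{\mathbf a}\|^2\le\sum_j\big|\mathbf a[j]^2-\tilde{\mathbf a}[j]^2\big|\le 2n/L,
$$
and likewise for $\mathbf b$. Since rounding does not enlarge supports, Cauchy–Schwarz gives
$$
|\langle \mathbf a,\mathbf b\rangle-\mu|
=\big|\langle \mathbf a-\tilde{\mathbf a},\mathbf b_{\mathcal I}\rangle+\langle\tilde{\mathbf a}_{\mathcal I},\mathbf b-\tilde{\mathbf b}\rangle\big|
\le\sqrt{2n/L}\,(B+\tilde B)\le4B\sqrt{n/L}. \qquad ∎
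$$

**Combining the lemmas.** Take $\eta=\epsilon/30$, $k=\lceil32/\eta^2\rceil$ and any integer $L\ge\max(n^2,64n/\epsilon^2)$. By Lemmas 2 and 3, with probability at least $15/16$, one run has error at most
$$
10\sqrt2\,\eta B+\epsilon B/2\le\epsilon B.
$$
By (3), the median of $r=\lceil\log_2(1/\delta)\rceil$ independent runs meets this bound with probability at least $1-\delta$. The sketch stores $2kr+1=O(\log(1/\delta)/\epsilon^2)$ numbers, which proves Theorem 2 for the original algorithms. ∎
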